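# SHAPLEY IDENTIFICATION UNDER DIMINISHING RETURNS IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated client whose update stays private can still report its standalone gain and its removal loss. The Shapley values compatible with all such reports and the total gain are known when interactions are nonnegative and involve at most three clients. We determine how far these assumptions can be relaxed. For submodular or convex games of arbitrary interaction order, we find the exact interval of every client by constructing the games that attain its ends. This reduces a linear program with exponentially many variables to a concave program with fewer variables than clients. Computing the ends exactly is #P-hard, but they admit a deterministic fully polynomial approximation scheme. If nonnegativity is retained, the intervals have a closed form at unrestricted order. We also show how little submodularity identifies jointly. Every efficient allocation between the two reports is close to a compatible Shapley vector, within twice the largest single client's gap in $\ell_1$ distance. Consequently, every scoring rule based on the reports has worst-case relative error at least $1-5/n$ on monotone submodular rounds with $n$ clients, even when it knows the concave utility and the aggregate update.

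## 1 INTRODUCTION

Organizations that train a model together must agree on who improved it. The Shapley value (Shapley, 1953) settles this from the worths of all coalitions, but secure aggregation prevents most coalitions from being evaluated. Private scoring methods therefore ask each client for two numbers: what its update achieves alone, and what is lost without it (Pejó et al., 2021; Jaramillo Velez et al., 2026).

Anonymous (2027) calls these numbers, together with the total gain, the *endpoint observation*. That paper derives all Shapley vectors compatible with it under two assumptions: every interaction effect is nonnegative, and none involves more than three clients. It also reports that only 6 of 273 measured games had an observation consistent with the assumptions.

A much weaker assumption is *diminishing returns*, or submodularity: an update helps less when more updates are already present. Its mirror image, convexity, includes every game with nonnegative effects. Both allow interactions of every order, with either sign beyond pairs. *What does the endpoint observation determine under these assumptions, and can a scorer compute it?* The order-three analysis starts by recovering the total effect at each order. These totals are no longer determined, so we use a different argument.

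**Our contribution.** For $n\ge3$ clients, we establish the following.

- Under submodularity, the compatible Shapley vectors fill the set allowed by the elementary bounds, up to twice the largest single client's gap in $\ell_1$ distance. The factor two is optimal (Thm. 1). This yields a lower bound for every estimator (Cor. 2).
- We determine each client's exact interval for submodular and for convex games (Thm. 3). The main step is an extremal theorem for monotone submodular functions (Thm. 4).
- With nonnegative effects of any order, the intervals have a closed form (Thm. 5). Under submodularity or convexity alone, computing them or deciding a ranking is #P-hard, although the intervals can be approximated efficiently (Thm. 6).

## 2 RELATED WORK

**Shapley bounds from two measurements.** Our starting point is Theorem 6 of Anonymous (2027). In sensitivity analysis, Owen (2014) bounds Shapley effects by the two Sobol' indices, and Plischke et al. (2021) lower the upper bound to their mean. Wu et al. (2026) obtain sharp intervals for coverage games from a single member's measurements and also give bounds under diminishing returns. They show by example that pooling all members' measurements does not identify Shapley. We determine the sharp intervals from the pooled measurements. Uribarri & Matakos (2026) study a complementary question, the number of evaluations needed for exact recovery at bounded order.

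**Incomplete games.** Positive, convex and 1-convex extensions have been studied for several families of known coalitions (Černý et al., 2024; Černý & Grabisch, 2024; Bok & Černý, 2024). We know of no earlier sharp Shapley intervals for convex extensions of the endpoint observation.

**Tools.** Lemma 7, which places a coverage function below a monotone submodular function, is due to Abo Khamis et al. (2021). Truncation, duality and uncrossing are standard (Lovász, 1983), as is shifting (Frankl, 1987). Aziz (2013) proved that the Shapley value of a bankruptcy game is #P-hard to compute. Our hardness result arises because these games are extremal for certain observations.

## 3 PRELIMINARIES AND PROBLEM SETUP

**Contribution game.** Let $N=\{1,\dots,n\}$ with $n\ge3$. A checkpoint $\theta$, utility $F$, positive weights $q_i$ and updates $U_i$ define
$$v(S)=F\Big(\theta+\sum_{i\in S}q_iU_i\Big)-F(\theta).$$
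We write $x(S)=\sum_{j\in S}x_j$ for a vector $x$, and $S+i$, $S-i$ for adding or deleting a client. The Shapley value is $\phi_i(v)=\mathbb E[v(S+i)-v(S)]$, where $S$ is the set of predecessors of $i$ in a uniformly random ordering. Thus $|S|$ is uniform on $\{0,\dots,n-1\}$, and $S$ is uniform given its size.

**Endpoint observation.** The scorer sees $o=(V,s,m)$, where
$$V=v(N),\qquad s_i=v(\{i\}),\qquad m_i=V-v(N-i).$$
A game with this observation is *compatible* with $o$. The *identified set* $\mathcal I(o)$ consists of the Shapley vectors of all compatible submodular games. Define the *gaps* $r_i$ and three summaries by
$$r_i=s_i-m_i,\qquad R=r(N),\qquad \rho=\max_i r_i,\qquad J=V-m(N).$$

**Normalization.** A *polymatroid* is a nondecreasing submodular function that vanishes at $\varnothing$. The minimum of a polymatroid and a nonnegative constant is again a polymatroid. A game $v$ is submodular and compatible with $o$ exactly when $f(S)=v(S)-m(S)$ belongs to
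$$\mathcal P(r,J)=\{f\text{ polymatroid}: f(\{i\})=r_i,\ f(N-i)=f(N)=J\text{ for all }i\}.$$
Then $\phi(v)=m+\phi(f)$. We do not require $v$ itself to be monotone.

**Convex and positive games.** The map $v\mapsto V-v(N\setminus\cdot)$ preserves Shapley, exchanges $s$ and $m$, and exchanges convex (supermodular) and submodular games. Our descriptions of identified sets and intervals therefore apply to convex games after interchanging $s$ and $m$.

The same map sends *positive* games, whose Harsanyi dividends $\mu_B$ are nonnegative, to *coverage* games
$$v(S)=\sum_{B\ne\varnothing}\mu_B\,\mathbf 1\{S\cap B\ne\varnothing\}.$$
We view $\mu_B$ as the mass of items held by exactly the clients in $B$. Shapley divides each item equally among its holders.

## 4 WHAT DIMINISHING RETURNS DETERMINE ABOUT SHAPLEY

We first describe the whole identified set up to a sharp additive error (Sec. 4.1). We then determine each of its coordinate projections exactly (Sec. 4.2).

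### 4.1 THE IDENTIFIED SET NEARLY FILLS THE ELEMENTARY BOUNDS

Under submodularity, every marginal contribution of client $i$ lies in $[m_i,s_i]$. Hence $\mathcal I(o)$ is contained in
$$\mathcal B(o)=\{x: m\le x\le s,\ x(N)=V\}.$$
The next theorem limits what any further reasoning can exclude.

**Theorem 1.** *An observation has a submodular extension if and only if*
$$r\ge0,\qquad \rho\le J\le R-\rho. \tag{1}$$
*In that case every point of $\mathcal B(o)$ is within $\ell_1$ distance $2\rho$ of $\mathcal I(o)$. No constant smaller than $2$ works for all $n$.*

The proof is in App. A. The distance is summed over all clients, yet it involves only one client's gap. The witnesses also share one utility and one aggregate, which gives the following bound.

**Corollary 2.** *Suppose $r\ge0$, $\rho\le R/2$ and $V=\sum_i(s_i+m_i)/2$, and fix positive weights. There are a checkpoint, a concave piecewise linear utility on $\mathbb R^3$, and two update profiles with the same aggregate that induce submodular games compatible with $o$. Every estimator given $o$, the checkpoint, utility, weights and aggregate, even a randomized one, has expected $\ell_1$ error at least*
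$$\frac{R-5\rho}{2}$$
*on one of the profiles.*

The midpoint $(s+m)/2$ has error at most $R/2$ on every submodular game, so the bound is tight up to $5\rho/2$.

For $s_i=1$, $m_i=0$ and $V=n/2$, the games are monotone and $\|\phi\|_1=n/2$. The relative error is then at least $1-5/n$. Among coverage games, the same observation identifies Shapley exactly (Thm. 5). There is no conflict with the cubic error bound of Anonymous (2027), which requires a bounded third derivative.

### 4.2 EXACT SHAPLEY INTERVALS

An error of $2\rho$ can exceed a single client's entire range, so individual scores need a finer analysis. Relabel the client of interest as $n$, and put $c=r_n$, $k=n-1$ and $M=\{1,\dots,k\}$. Order the other clients so that $r_1\ge\dots\ge r_k$.

For $r_1\le E\le r(M)$, define the nonempty polytope
$$Y(E)=\Big\{y\in\mathbb R^k:\ y_1=y_2\ge y_3\ge\dots\ge y_k\ge0,\quad y_j\le r_j,\quad \sum_{j=2}^k y_j=r(M)-E\Big\}.$$
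For $y\in Y(E)$, set $g_y(\varnothing)=0$ and, for nonempty $S\subseteq M$,
$$g_y(S)=\sum_{j\in S}(r_j-y_j)+\max_{j\in S}y_j=r(S)-y(S-\min S). \tag{2}$$
This is a coverage function. Client $j$ holds a private mass $r_j-y_j$ and the segment $[0,y_j]$ of one common resource. Its singleton values are $r_j$, its total is $E$, and it is affine in $y$. With $S$ the random predecessor set of client $n$, let
$$\Omega(E)=\max_{y\in Y(E)}\ \mathbb E\min\{c,\ E-g_y(S)\}. \tag{3}$$
The objective is concave in $y$.

**Theorem 3.** *Under (1), the values of $\phi_n$ over all compatible submodular games form exactly the interval*
$$\big[\,s_n-\Omega(R-J),\ \ m_n+\Omega(J)\,\big].$$

The proof is in App. B.2. To make client $n$ valuable, random coalitions of the others must leave as much as possible uncovered, counted up to $c$. The next theorem, proved in App. B.1, shows that one nested common resource is always an optimal way to arrange this.

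**Theorem 4.** *Let $k\ge2$, $r_1\ge\dots\ge r_k\ge0$ and $r_1\le E\le r(M)$. Let $S\subseteq M$ be random, with probabilities depending only on size, and let $u:\mathbb R\to\mathbb R$ be convex and nondecreasing. Among polymatroids $g$ with singleton values $r_j$ and total $E$, the minimum of $\mathbb E\,u(g(S))$ is attained by some $g_y$ with $y\in Y(E)$. One can choose $y$ so that $r_j-y_j$ is also nonincreasing in $j$.*

If all $n$ gaps equal $\rho$, the last statement forces $y$ to be constant. Then
$$\Omega(E)=\frac1n\Big(\rho+\sum_{t=1}^{n-2}\min\Big\{\rho,\ \frac{t(E-\rho)}{n-2}\Big\}\Big).$$

**Example.** The four-client example of Anonymous (2027) has standalone gains $1$, removal losses $7$ and $V=14$. Its interval under positivity and order three is $[10/3,4]$. Assume only convexity. After interchanging $s$ and $m$, we have $\rho=6$, $R=24$ and $J=10$. Since $\Omega(10)=3$ and $\Omega(14)=4$, the exact interval is $[3,4]$.

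Unlike in the positive order-three class, intervals no longer decide all rankings. Every $f\in\mathcal P(r,J)$ in this example satisfies
$$\phi_1(f)-\phi_2(f)=\tfrac16\big(f(13)+f(14)-f(23)-f(24)\big)\le\tfrac16(20-16)=\tfrac23,$$
because $f(23)+f(24)\ge f(234)+f(2)=16$. Raise $V$ and both measurements of client 2 by $5/6$. Client 2 then outranks client 1 in every compatible convex game, although their intervals overlap.

## 5 COMPUTING THE INTERVALS

The order-three intervals of Anonymous (2027) are explicit. We show that explicit formulas survive the removal of the order restriction (Sec. 5.1), whereas weakening positivity makes exact computation hard (Sec. 5.2).

### 5.1 A CLOSED FORM FOR NONNEGATIVE EFFECTS OF ANY ORDER

Keep the labeling of Sec. 4.2. Let $\psi$ be the piecewise linear interpolation of $1/t$ at the positive integers.

**Theorem 5.** *An observation has a coverage extension if and only if $m\ge0$, $r\ge0$ and $\rho\le J\le R/2$. Assume this and $c>0$. Put*
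$$\ell_j=(r_j+c-J)_+,\qquad X=\min\Big\{\sum_{j\in M}\min\{r_j,c\},\ R+c-2J\Big\},$$
*and choose $\lambda\in[0,\ell_2]$ with $\sum_{j=2}^k\min\{\ell_j,\lambda\}=(\ell(M)-c)_+$. The exact range of $\phi_n-m_n$ over compatible coverage games is*
$$\Big[\,c\,\psi\Big(1+\frac Xc\Big),\ \ \frac c2-\sum_{j=2}^k\frac{\min\{\ell_j,\lambda\}}{j(j+1)}\,\Big].$$

The proof is in App. C.1. If $c=0$, then $\phi_n=m_n$. Interchanging $s$ and $m$ gives the intervals for positive games of unrestricted order.

### 5.2 HARDNESS AND APPROXIMATION UNDER DIMINISHING RETURNS

**Theorem 6.** *Consider rational observations, written in binary, that satisfy (1).*

*(a) Computing either end of the interval in Thm. 3 is #P-hard under polynomial-time Turing reductions. So is deciding whether one given client strictly outranks another in every compatible submodular game.*

*(b) For $0<\eta\le1$, a deterministic algorithm computes both ends within $\eta r_n$, in time polynomial in the input length and $1/\eta$.*

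The proof is in App. C.2. Unless $\mathrm{FP}=\#\mathrm P$, no efficiently computable formula extends the exact order-three intervals or ranking criterion to convex games. Widening the output of (b) by $\eta r_n$ on each side gives a certified interval whose ends are within $2\eta r_n$ of the best possible.

## 6 CONCLUSION

Sharp Shapley intervals from the endpoint observation extend to all submodular and convex games. They can be approximated efficiently but are #P-hard to compute exactly, while positivity preserves a closed form at unrestricted order. For the joint allocation, submodularity improves the elementary bounds by at most $2\rho$ in $\ell_1$ distance.

**Limitations.** We assume exact measurements from one round, and submodularity must be justified separately. We describe the joint identified set only up to $2\rho$ and do not characterize its rankings. The intervals are sharp given the endpoint observation alone, so knowledge of a particular utility may narrow them. The hardness proof uses numbers with many digits, as Thm. 6(b) suggests it must.

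## A THE JOINT IDENTIFIED SET

*Proof of Theorem 1.* Any $f\in\mathcal P(r,J)$ satisfies $0\le r_i=f(\{i\})\le J=f(N-i)\le R-r_i$. This gives (1).

Conversely, assume (1). The set $\mathcal B(o)$ is nonempty, and its points are $m+z$ with $0\le z\le r$ and $z(N)=J$. For such a $z$, define
$$f_z(S)=\min\{J,\ r(S),\ z(S)+\rho\}.$$
This is the truncation at $J$ of the polymatroid $z(S)+\min\{(r-z)(S),\rho\}$. Condition (1) gives $f_z(\{i\})=r_i$, $f_z(N)=J$ and
$$f_z(N-i)=\min\{J,\ R-r_i,\ J-z_i+\rho\}=J.$$
Hence $f_z\in\mathcal P(r,J)$.

Now add clients in any fixed order. The difference
$$f_z(S)-z(S)=\min\big\{J-z(S),\ \min\{(r-z)(S),\rho\}\big\}$$
is the minimum of a nonincreasing and a nondecreasing sequence. It rises from $0$ to at most $\rho$ and then falls to $0$, so its total variation is at most $2\rho$. That variation is the $\ell_1$ distance between $z$ and the vector of marginal contributions in this order. Averaging over orders gives $\|\phi(f_z)-z\|_1\le2\rho$.

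For optimality, take $r_i=J=1$. The only member of $\mathcal P(r,J)$ equals $1$ on all nonempty sets. Its Shapley vector is at distance $2-2/n$ from $z=(1,0,\dots,0)$. □

*Proof of Corollary 2.* Here $J=R/2$, so (1) holds. Take
$$\theta=0,\qquad F(x_1,x_2,x_3)=x_3+\min\{J,\ x_1,\ x_2+\rho\},\qquad q_iU_i=(r_i,z_i,m_i).$$
This profile induces the game $m(S)+f_z(S)$. Its aggregate $(R,J,m(N))$ does not depend on $z$.

Choose $z$ by filling coordinates up to $r_i$ until their total is $R/2$, and let $z'=r-z$. At most one coordinate is partly filled, so $\|z-z'\|_1\ge R-\rho$. By the preceding proof, the two Shapley vectors are at least $R-5\rho$ apart. The estimator has the same output distribution for both profiles, and the triangle inequality gives the claim. □

## B EXTREMAL GAMES

### B.1 REDUCTION TO ONE NESTED RESOURCE

Let $\mathcal G$ be the set of polymatroids on $M$ with singleton values $r_j$ and total $E$. Write $[l]=\{1,\dots,l\}$. We first pass to coverage functions, then solve the problem for suitably ordered linear objectives, and finally linearize the convex objective.

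**Lemma 7** (Abo Khamis et al., 2021). *For every $g\in\mathcal G$, there is a coverage function $\hat g\in\mathcal G$ with $\hat g\le g$.*

*Proof.* We include the short argument. Write $g(l\mid T)=g(T+l)-g(T)$ and set
$$a_{jl}=g(l\mid[l-1])-g(l\mid[l-1]+j)\ge0,\qquad \hat g(S)=\sum_{l=1}^k\max_{j\in S}a_{jl},$$
with an empty maximum equal to zero. Each summand is a coverage function in which $j$ holds $[0,a_{jl}]$. Since $g$ is a polymatroid,
$$\max_{j\in S}a_{jl}\le g(l\mid[l-1])-g(l\mid[l-1]\cup S).$$
Equality holds for singletons, and for $S=M$ by taking $j=l$. The right sides sum to $g(M)-(g(M)-g(S))=g(S)$. □

Call a set function $w$ *shifted* if $w(S+a)\ge w(S+b)$ whenever $a<b$ and $a,b\notin S$.

**Lemma 8.** *Let $w\ge0$ be shifted. For every $g\in\mathcal G$, there is $y\in Y(E)$ with $\sum_Sw(S)g_y(S)\le\sum_Sw(S)g(S)$.*

*Proof.* By Lemma 7, we may take $g$ to be a coverage function. The coverage functions in $\mathcal G$ are exactly
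$$g(S)=r(S)-\sum_{|B|\ge2}\mu_B\,(|S\cap B|-1)_+,$$
where $\mu\ge0$ is indexed by sets of size at least two and
$$\sum_{B\ni j}\mu_B\le r_j\quad(j\in M),\qquad \sum_B\mu_B(|B|-1)=r(M)-E. \tag{4}$$
Call the first sum the *load* of $j$. Its slack is the mass held by $j$ alone. Minimizing $\sum_Sw(S)g(S)$ amounts to maximizing $\sum_B\mu_BA(B)$, where
$$A(B)=\sum_Sw(S)(|S\cap B|-1)_+.$$

The function $A$ vanishes on singletons and has two further properties.

1. $A(B)+A(B')\le A(B\cup B')+A(B\cap B')$, by convexity of $t\mapsto(t-1)_+$.
2. $A(B-b+a)\ge A(B)$ if $a<b$, $a\notin B$ and $b\in B$. Indeed, pair $T+a$ with $T+b$ for each $T$ avoiding both, and put $t=|T\cap B|$. The pair contributes $(w(T+a)-w(T+b))(t-(t-1)_+)\ge0$ to the difference. All other sets contribute zero.

Choose a maximizer $\mu$ on the compact set (4), breaking ties by maximizing $\sum_B\mu_B(|B|-1)^2$. Suppose its support contains incomparable sets $B,B'$. Remove a small equal mass from both and reassign it as follows.

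- If they intersect, add that mass to each of $B\cup B'$ and $B\cap B'$, omitting the latter if it is a singleton. By property 1, the objective does not decrease.
- If they are disjoint, name them so that $a=\min(B\cup B')$ lies in $B$. Pick $b\in B'$ and add that mass to $C=(B\cup B')-b$. The sets $B$ and $B'-b+a$ have union $C$ and intersection $\{a\}$. Properties 1 and 2 therefore give $A(C)\ge A(B)+A(B')$. Also $|C|-1=(|B|-1)+(|B'|-1)$.

In both cases, no load increases, the equality in (4) is preserved, and the tie-breaking sum strictly increases. This is a contradiction, so the support is a chain.

Replace every set $B$ of the chain by the initial segment $[\,|B|\,]$. Property 2 shows that the objective does not decrease. The new loads $y_j=\sum_{|B|\ge j}\mu_B$ are the old loads in nonincreasing order, and $y_1=y_2$. At least $j$ clients had load at least $y_j$, so $y_j\le r_j$. The equality in (4) gives $\sum_{j\ge2}y_j=r(M)-E$. Thus $y\in Y(E)$, and the resulting coverage function is $g_y$. □

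*Proof of Theorem 4.* First let $u$ be continuously differentiable. Choose $y\in Y(E)$ minimizing $\mathbb E\,u(g_y(S))$, breaking ties by minimizing $\sum_{j\ge2}y_j^2$. Put $x_j=r_j-y_j$, so that
$$g_y(S)=r_{\min S}+x(S-\min S)\qquad(S\ne\varnothing).$$

We claim that $x$ is nonincreasing. Since $y_1=y_2$, we have $x_1\ge x_2$. Suppose $x_j<x_{j+1}$ for some $j\ge2$. Then $y_j>y_{j+1}$ and $y_{j+1}<r_{j+1}$. We can therefore move a small amount from $y_j$ to $y_{j+1}$ within $Y(E)$, resetting $y_1=y_2$ if $j=2$. The effect on $g_y(S)$ depends on the first member of $S$.

- Sets with $\min S<j$ that contain both or neither of $j,j+1$ are unaffected. The remaining such sets form equiprobable pairs with values $\alpha+x_j$ and $\alpha+x_{j+1}$. These values move toward each other, which cannot increase the sum of $u$.
- For $\min S=j$, the value decreases or is unchanged.
- For $\min S>j$, it is unchanged.

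The objective does not increase and the tie-breaking sum strictly decreases. This contradiction proves the claim.

Both $x$ and $y$ are now nonincreasing, so the first expression in (2) shows that $g_y$ is shifted. Hence $w(S)=\Pr(S)\,u'(g_y(S))$ is nonnegative and shifted. Given $g\in\mathcal G$, let $y'$ be the vector supplied by Lemma 8 for these weights. Then
$$\mathbb E\,u(g(S))-\mathbb E\,u(g_y(S))\ \ge\ \sum_Sw(S)\big(g(S)-g_y(S)\big)\ \ge\ \sum_Sw(S)\big(g_{y'}(S)-g_y(S)\big)\ \ge\ 0.$$
The first inequality is convexity. The last is first-order optimality of $y$ on the convex set $Y(E)$, since $g_y$ is affine in $y$.

For general $u$, mollification gives smooth convex nondecreasing functions converging uniformly on $[0,E]$. A convergent subsequence of the corresponding minimizers in $Y(E)$ has a limit with both required properties. □

### B.2 RESTORING THE REMOVAL LOSSES

*Proof of Theorem 3.* Let $f\in\mathcal P(r,J)$, and let $g$ be its restriction to $M$. Then $g(M)=J$ and
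$$f(S+n)-f(S)\le\min\{c,\ J-g(S)\}.$$
Theorem 4, with $u(t)=\max\{-c,t-J\}$, gives $\phi_n(f)\le\Omega(J)$.

For attainment, start with $g=g_y$ for a maximizer of (3). We modify $g$ until
$$J-g(M-j)\le c\quad\text{for every }j\in M, \tag{5}$$
without decreasing $\min\{c,J-g(S)\}$ at any $S$.

Suppose (5) fails at $j$. The function $\nu(S)=r(S)-g(S)$ is supermodular and vanishes on sets of size at most one, so it is nondecreasing. The function $\nu^j(S)=\nu(S)\mathbf 1\{j\in S\}$ is also supermodular. Its second differences involving $j$ are first differences of $\nu$, and the others are zero or second differences of $\nu$. For $t\in[0,1]$, the function
$$g^{(t)}(S)=r(S)-(1-t)\nu(S)-t\nu^j(S)$$
is therefore submodular. It agrees with $g$ on singletons and on all sets containing $j$. In particular, the total and the removal losses of the other members of $M$ are unchanged.

The removal loss of $j$ exceeds $c$ at $t=0$. At $t=1$, it equals
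$$J-r(M-j)=J-R+c+r_j\le c,$$
by (1). Choose $t$ at which it equals $c$. All removal losses of $g^{(t)}$ are nonnegative, so $g^{(t)}$ is a polymatroid. For $S\not\ni j$, monotonicity gives $J-g^{(t)}(S)\ge c$, so the minimum takes its largest possible value $c$. Replacing $g$ by $g^{(t)}$ for each offending $j$ in turn establishes (5).

Now define
$$f(S)=g(S),\qquad f(S+n)=\min\{J,\ g(S)+c\}\qquad(S\subseteq M).$$
This is a truncated polymatroid with singleton values $r_i$ and $f(M)=f(N)=J$. By (5), $f(N-j)=J$ for every $j\in M$. Thus $f\in\mathcal P(r,J)$, and it attains $\phi_n(f)=\Omega(J)$.

For the lower end, the map
$$f^*(S)=r(S)-J+f(N\setminus S)$$
is a bijection from $\mathcal P(r,J)$ to $\mathcal P(r,R-J)$. Reversing the random ordering gives $\phi_n(f^*)=c-\phi_n(f)$. The minimum of $\phi_n(f)$ is consequently $c-\Omega(R-J)$. All intermediate values occur because $\mathcal P(r,J)$ is convex. Adding $m_n$ completes the proof. □

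## C COMPUTATION

### C.1 COVERAGE GAMES

*Proof of Theorem 5.* We use the classical systematic sampling construction. Given $a>0$ and lengths $t_j\in[0,a]$, lay arcs of these lengths consecutively around a circle of circumference $a$. This gives items of total mass $a$, with mass $t_j$ held by $j$. Almost every item has $\lfloor\sum_jt_j/a\rfloor$ or $\lceil\sum_jt_j/a\rceil$ holders.

In a coverage game, $m_j$ is the mass held by $j$ alone. Items with at least two holders have total mass $J$, of which $j$ holds $r_j$. The feasibility conditions are therefore necessary, and the circle construction shows that they suffice. The case $J=0$ is immediate.

Let $t_j$ be the mass held by both $n$ and $j\in M$. The shared items of client $n$ have mass $c$ and at least one holder in $M$. The remaining shared items have mass $J-c$ and at least two. Hence
$$\ell_j\le t_j\le\min\{r_j,c\},\qquad c\le t(M)\le R+c-2J. \tag{6}$$
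Conversely, take any assignment of nonempty holder sets in $M$ to a mass $c$, with marginals satisfying (6). It extends to a compatible game by the circle construction with lengths $r_j-t_j$ and circumference $J-c$. If $J=c$, nothing remains to assign. The feasible totals $t(M)$ form the nonempty interval $[\max\{c,\ell(M)\},X]$.

Let $K\ge1$ count the other holders of a shared item of client $n$. Integrating over these items gives $\phi_n-m_n=\int(1+K)^{-1}$.

*Lower end.* Since $\psi$ is convex and decreasing, this integral is at least
$$c\,\psi(1+t(M)/c)\ge c\,\psi(1+X/c).$$
The circle construction with $t(M)=X$ attains equality.

*Upper end.* If $\ell(M)\le c$, choose $t(M)=c$ and $K=1$. This attains the largest possible value $c/2$, as claimed.

Suppose $\ell(M)>c$. The parameter $\lambda$ exists because $\ell_1\le c$. Put $y_j=\min\{\ell_j,\lambda\}$, and let $p_j$ be the mass on which $K\ge j$. Then
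$$\int\frac1{1+K}=\frac c2-\sum_{j=2}^k\frac{p_j}{j(j+1)},\qquad \sum_{j=2}^bp_j=\int\min\{K,b\}-c\ \ge\ \ell([b])-c.$$
Let $b_0\ge2$ be the last index with $\ell_{b_0}\ge\lambda$. For $b\ge b_0$, we have $\ell([b])-c=\sum_{j=2}^by_j$. For $b<b_0$, monotonicity of $p_j$ gives
$$\sum_{j=2}^bp_j\ge\frac{b-1}{b_0-1}\sum_{j=2}^{b_0}p_j\ge(b-1)\lambda.$$
Thus every partial sum of $(p_j)_{j\ge2}$ is at least that of $(y_j)_{j\ge2}$. Summation by parts against the decreasing weights $1/(j(j+1))$ gives the upper bound.

To attain it, let $j\in M$ hold the segment $[0,y_j]$ of a common resource and a separate mass $\ell_j-y_j$, and let $n$ hold all of these items. Their total mass is $\ell(M)-\sum_{j\ge2}y_j=c$. Here $t=\ell$ satisfies (6), and $p_j=y_j$ for $j\ge2$. Mixtures give all intermediate values. □

### C.2 SUBMODULAR GAMES

*Proof of Theorem 6(a).* Take $m=0$, integer gaps and $J=r(M)$. Condition (1) holds whenever $r_1\le c\le r(M)$. Since $Y(J)=\{0\}$ and $M\setminus S$ has the same law as $S$, the upper end is the bankruptcy value
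$$H(c)=\mathbb E\min\{c,r(S)\}.$$
For integer $c$,
$$2H(c)-H(c-1)-H(c+1)=\Pr[r(S)=c]. \tag{7}$$

We reduce from #SUBSET-SUM, the #P-complete problem of counting sets with $a(S)=t$, given positive integers $a_1,\dots,a_k$ and $0\le t\le a(M)$. Put $D=a(M)+1$ and $r_j=D+a_j$. For $2\le l\le k-1$, let $c=lD+t$. All three observations in (7) are feasible, and
$$\Pr[r(S)=c]=\frac{\#\{S:|S|=l,\ a(S)=t\}}{n\binom kl}.$$
Sets of sizes $0$, $1$ and $k$ can be checked directly. Thus computing the upper end is #P-hard. Replacing $J$ by $R-J$ gives the same result for the lower end.

For rankings, add a client whose two measurements both equal $\tau$, and increase $V$ by $\tau$. In every compatible submodular game, its marginal contribution is constantly $\tau$, and the other clients' ranges are unchanged. It strictly outranks client $n$ in all these games exactly when $\tau>H(c)$. Since $H(c)\in[0,c]$ is a multiple of $1/n!$, polynomially many bisection queries determine it. □

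*Proof of Theorem 6(b).* It suffices to approximate $\Omega(E)$ for $E\in\{J,R-J\}$. We may assume that $c>0$ and $1/\eta$ is an integer. Put $h_y(S)=E-g_y(S)$, and let $\Phi(y)$ be the objective in (3). For each family $\mathcal A$ of subsets of $M$, define the affine function
$$\Phi_{\mathcal A}(y)=\mathbb E\big[h_y(S)\mathbf 1\{S\in\mathcal A\}+c\,\mathbf 1\{S\notin\mathcal A\}\big].$$
Then $\Phi=\min_{\mathcal A}\Phi_{\mathcal A}$. All probabilities are multiples of $1/n!$, so each of these functions has polynomial encoding length.

Given rational $y\in Y(E)$, put $x_j=r_j-y_j\ge0$. For nonempty $S$,
$$h_y(S)=y_1-y_{\min S}+x(M\setminus S).$$
Round each $x_j$ down to a multiple of $\eta c/k$, obtaining $\tilde h\le h_y\le\tilde h+\eta c$. Let $\mathcal A=\{S\ne\varnothing:\tilde h(S)<c\}$. Since $h_y(\varnothing)=E\ge c$,
$$\Phi(y)\le\Phi_{\mathcal A}(y)\le\Phi(y)+\eta c. \tag{8}$$

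The coefficients of $\Phi_{\mathcal A}$ can be computed exactly in polynomial time. By (2), it suffices to count the members of $\mathcal A$ with a given size and first member, with or without the condition $j\in S$. A dynamic program scans the clients while recording the size and the rounded sum. Only sums below $c$ matter, and there are at most $k/\eta$ of them.

The ellipsoid method decides emptiness of a rational polytope from a separation oracle, in time polynomial in the dimension and the encoding length of a defining inequality (Grötschel et al., 1988, Ch. 6). Apply it to
$$K_\tau=\{y\in Y(E):\Phi(y)\ge\tau\}.$$
At a query outside $Y(E)$, return a violated constraint. At a query inside, compute $\Phi_{\mathcal A}$. If $\Phi_{\mathcal A}(y)<\tau$, return the separating inequality $\Phi_{\mathcal A}\ge\tau$. Otherwise stop, since (8) certifies $\Omega(E)\ge\tau-\eta c$.

Each run therefore establishes either $\Omega(E)<\tau$ or $\Omega(E)\ge\tau-\eta c$. Run the procedure for $\tau=0,\eta c,\dots,c$, and return the largest $\tau$ with the second outcome. Since $0\le\Omega(E)\le c$, this value exists and is within $\eta c$ of $\Omega(E)$. □
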